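# MINIMAX EXPONENTS OF BLACK-BOX AGGREGATION FOR TRANSDUCTIVE DENSITY RATIO ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel mean matching returns a density ratio only as a vector of weights on the source sample, so it cannot be cross-validated directly. Gruber et al. (2026) propose linear aggregation instead. We determine how far this can go for any rule that sees $K$ arbitrary weight vectors on $n$ source points, and $n$ held-out points from each distribution. We assume an $s$-Hölder ratio on $[0,1]^d$, with the ratio and the unknown source density bounded above and below, and measure squared error at the weighted points. For fixed $K\ge2$ and up to factors $n^{o(1)}$, the minimax excess over the best combination is $n^{-\min\{1,\,2s/d\}}$. If a sufficiently large constant multiple of the best error is tolerated, it is $n^{-\min\{1,\,4s/(d+2s),\,2(s+1)/(d+2)\}}$. The classical aggregation exponent $1$ therefore survives exactly when $s\ge d/2$. We also obtain the dependence on $K$, and matching rules that do not need to know $s$.

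## 1 INTRODUCTION

Let $p$ and $q$ be probability densities, and let $z_1,\dots,z_n$ be drawn independently from $q$. Importance weighting needs the ratio $\beta:=p/q$ only at these points. *Transductive* methods of density ratio estimation (DRE), such as Kernel Mean Matching (KMM) (Huang et al., 2006), accordingly return just $n$ weights. Their hyperparameters are hard to choose, because a weight vector cannot be evaluated on validation data (Sugiyama et al., 2008).

Gruber et al. (2026) replace hyperparameter selection in DRE by linear aggregation. Their theory concerns models that are functions. They also name applicability to KMM as an advantage over cross-validation, and support it by an experiment (their Remark 1 and Ablation 2). This leaves open which guarantees are possible for weight vectors.

In this work, we answer that question for rules that treat the training method as a black box. We study inequalities of the form

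$$\mathbb E[\text{error of the aggregate}]\le A\cdot\mathbb E[\text{error of the best combination}]+\text{remainder}.$$

For $K$ functions, the classical remainder is $K/n$, however rough the target is. For weight vectors, it depends on both the smoothness of $\beta$ and the constant $A$, see Table 1.

| | $s\le1$ and $s<d/2$ | $1<s<d/2$ | $s\ge d/2$ |
|---|---|---|---|
| $A=1$ | $2s/d$ | $2s/d$ | $1$ |
| $A\ge A_0$ | $4s/(d+2s)$ | $2(s+1)/(d+2)$ | $1$ |

Table 1: The exponent $\kappa$ of the optimal remainder $n^{-\kappa+o(1)}$ for fixed $K\ge2$, under Assumptions 1 and 2. Here $A_0$ is an absolute constant.

For Hölder ratios, densities bounded above and below, and held-out samples of size $n$, our contributions are:

- We prove lower bounds for all black-box rules, including those that first extend the weights to functions. For $s<d/2$, even competing with the better of two weight vectors is polynomially harder than classical aggregation.
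- We match these bounds up to $n^{o(1)}$, for all $s$, $d$ and $2\le K\le n^{d/(2s+d)}$, without knowledge of $s$. The upper bounds allow arbitrary dependence of the weights on the training data, and so apply to KMM.
- We show that, for $s<d/2$ and fixed $K$, relaxing the constant $A$ improves the remainder by a power of $n$.

## 2 BACKGROUND

DRE methods are commonly compared through Bregman divergences. The generator $F(x)=(x-1)^2/2$ gives half the squared $L^2(q)$ distance. For this divergence, the ideal aggregate of functions $f_1,\dots,f_K$ in Gruber et al. (2026, Eq. 6) has coefficients

$$\boldsymbol\alpha=\mathbf G^{-1}\mathbf r,\qquad G_{kj}=\mathbb E_q[f_kf_j],\qquad r_k=\mathbb E_q[f_k\beta]=\mathbb E_p[f_k].$$

**Example 1.** Given a kernel $k$ and a target sample $\tilde x_1,\dots,\tilde x_M$, KMM minimizes the RKHS norm of $\frac1n\sum_iw_ik(z_i,\cdot)-\frac1M\sum_mk(\tilde x_m,\cdot)$ over bounded nonnegative weights with mean close to one. Each of $K$ bandwidths gives one vector in $\mathbb R^n$.

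Such vectors determine an empirical version of $\mathbf G$. The difficulty lies in $\mathbf r$, since the candidates have no values at target points.

## 3 RELATED WORK

The rate $K/n$ of linear aggregation is established for regression by Tsybakov (2003) and for densities by Rigollet & Tsybakov (2007). Dinu et al. (2023) use aggregation for parameter choice in domain adaptation. In these works, candidates can be evaluated wherever needed. Yu & Szepesvári (2012) analyze KMM for a given kernel, and Kanamori et al. (2012) relate an inductive variant to least squares DRE. Estimating a Hölder ratio without candidates has rate $n^{-2s/(2s+d)}$ (see Holzmann & Meister, 2026). We know of no earlier minimax analysis of selecting or aggregating transductive weights.

The closest techniques come from functional estimation. Robins et al. (2008; 2009) and Shen et al. (2020) exploit unusually close pairs of observations. The exponent $4s/(d+2s)$ is formally that of Robins et al. with one nuisance function of smoothness zero. For variance estimation under a rough design density, Dobriban et al. (2026) combine close pairs with local polynomials, and Aronow & Lopatto (2026) use the unknown design to prove lower bounds. We use both ideas, but none of these results.

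Our matching step is a form of bias-corrected matching (Abadie & Imbens, 2011), and its scale is chosen as in Goldenshluger & Lepski (2011). Moment matching for lower bounds goes back at least to Lepski et al. (1999). Detailed balance is used to generate exchangeable decoys by Bates et al. (2021). Our main technical step is a decoy that stays nearly exchangeable with the true weights after the validation data are revealed.

## 4 PROBLEM

**Notation** Let $\mathcal X=[0,1]^d$ and $Z=(z_1,\dots,z_n)$. The candidates are the columns of a matrix $W\in[0,\infty)^{n\times K}$. We identify a function with its values at $Z$ and write

$$\|v\|_n^2:=\frac1n\sum_{i=1}^nv_i^2,\qquad \Delta:=\min_{\boldsymbol\alpha\in\mathbb R^K}\|W\boldsymbol\alpha-\beta\|_n .$$

The validation data are independent samples $x_1,\dots,x_n\sim p$ and $x'_1,\dots,x'_n\sim q$. A *rule* maps $Z$, $W$ and the validation data, possibly at random, to a vector $\widehat w\in\mathbb R^n$. This vector need not lie in the span of the candidates.

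**Problem** For $A\ge1$, determine

$$\mathcal R_A:=\inf_{\text{rules}}\ \sup_{\text{instances}}\ \mathbb E\left[\|\widehat w-\beta\|_n^2-A\Delta^2\right].$$

An *instance* consists of $(p,q)$ and a conditional law of $W$ given $Z$, subject to the assumptions in Section 6. The rule knows neither.

## 5 APPROACH

We keep the least squares form of Gruber et al. (2026), and build a pseudo-label $Y_i$ at each $z_i$ from the validation data.

**Analytic solution** Let $\Pi$ be the orthogonal projection onto the column span of $W$. With $\widehat{\mathbf G}=W^\top W/n$ and $\widehat{\mathbf r}=W^\top Y/n$, the aggregate is $W\widehat{\mathbf G}^+\widehat{\mathbf r}=\Pi Y$, and

$$\|\Pi Y-\beta\|_n^2=\Delta^2+\|\Pi(Y-\beta)\|_n^2. \tag{1}$$

The projection removes all but $K$ dimensions of the noise. The pseudo-labels may therefore be noisy, provided their bias is small. Algorithm 1 gives two constructions, with $g(v):=(1+v)/(1-v)$.

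---

**Algorithm 1** Transductive Aggregation

**Input:** $Z$, $W$ and the validation data.

**Step 1:** Keep an independent Poisson$(n/2)$ number of points from each validation sample, and return $0$ if either number exceeds $n$. Label the points from $p$ by $y=1$ and those from $q$ by $y=-1$. Assign them independently and uniformly to parts $0,\dots,D$, where $D=\lceil\log_2n\rceil$.

Divide $\mathcal X$ into cubes of side $h$ with $nh^d\asymp\log^3n$. On each cube and for $1\le l\le D$, let $\widehat P_l$ be the least squares polynomial of degree at most $\lfloor d/2\rfloor$ for the labels of part $l$. Replace it by $0$ if it is not unique or its modulus exceeds $1/2$ on the cube.

**Step 2a (for $A=1$):** Set $Y_i=1+2\sum_{j=1}^D\prod_{l=1}^j\widehat P_l(z_i)$.

**Step 2b (for large $A$):** Let $\mathcal V$ consist of all vectors $W\boldsymbol\alpha$, with entries clipped to $[\frac12,2]$ and rounded down to $\frac12+\frac1n\mathbb Z$. For each dyadic $u\in[1/n,1]$, divide the cubes into subcubes of side $uh$. In each subcube that meets part $0$, pick one such point $(x,y)$ uniformly, and call the $z_i$ in that subcube *matched*. Set

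$$Y_i^u=y+\widehat P_1(z_i)-\widehat P_1(x),\qquad \widehat w^u\in\arg\min_{w\in\mathcal V}\sum_{i\text{ matched}}\left(g^{-1}(w_i)-Y^u_i\right)^2 .$$

Set $Y=\widehat w^{\widehat u}$, where $\widehat u$ minimizes $\Gamma+2V$ with

$$V(u)=\sqrt{\frac{K\log^5n}{nu^d}},\qquad \Gamma(u)=\max_{u'\le u}\left(\|\widehat w^u-\widehat w^{u'}\|_n-2V(u')\right)_+ .$$

**Return:** $\widehat w=W\widehat{\mathbf G}^+\widehat{\mathbf r}$.

---

## 6 RESULTS

Fix $s>0$ and $L\ge2$. The norm $\|\cdot\|_{C^s}$ is the largest supremum norm of a derivative of order below $s$, plus the largest Hölder seminorm, with exponent $s-\lceil s\rceil+1$, of a derivative of order $\lceil s\rceil-1$.

**Assumption 1** (regular ratio). *On $\mathcal X$, we have $\frac14\le q\le4$, $\frac12\le\beta\le2$ and $\|\beta\|_{C^s}\le L$.*

No smoothness of $p$ or $q$ is required.

**Assumption 2** (held-out data). *The $z_i$ are i.i.d. from $q$, and $(Z,W)$ is independent of the validation data.*

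With $t:=\min\{s,1\}$, define

$$\psi_{\rm ex}:=\frac Kn+n^{-2s/d},\qquad \psi_{\rm ap}:=\frac Kn+\left(n^{-2s/d}\right)^{\frac d{d+2t}}\left(\frac Kn\right)^{\frac{2t}{d+2t}} .$$

**Theorem 1** (lower bounds). *Under Assumptions 1 and 2, let $A\ge1$ and $\varepsilon>0$. For $n\ge n_0(d,s,A,\varepsilon)$ and $2\le K\le n^{d/(2s+d)}$,*

$$\mathcal R_A\ge n^{-\varepsilon}\psi_{\rm ap}\qquad\text{and}\qquad\mathcal R_1\ge n^{-\varepsilon}\psi_{\rm ex}.$$

**Theorem 2** (upper bounds). *Under Assumptions 1 and 2, there are an absolute constant $A_0$ and $C=C(d,s,L)$ such that, for $n\ge n_0(d,s,L)$ and all $K$,*

$$\mathcal R_1\le C\psi_{\rm ex}\log^3n\qquad\text{and}\qquad \mathcal R_A\le C\psi_{\rm ap}\log^5n\quad\text{for }A\ge A_0 .$$

*These bounds are attained by Algorithm 1 with Step 2a and Step 2b, respectively. Neither uses $s$ or $L$.*

For example, take $d=50$, $s=2$ and fixed $K$. The exponents are $2/25$ and $3/26$, compared with $1$ for classical aggregation. At the largest $K$ in Theorem 1, both rates reach the rate $n^{-2s/(2s+d)}$ of estimation without candidates.

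**Remark 1** (relation to model selection). The ideal aggregate is never worse than the best single model (Gruber et al., 2026, Eq. 7). For $K=2$ and $s<d/2$, our proofs give both lower bounds with $\Delta$ replaced by the error of the better column. They thus also limit every finite-sample version of that comparison.

**Remark 2** (role of the source density). If $q$ and $s$ are known, the remainder $C\{K/n+(K\log n/n^2)^{2s/(2s+d)}\}$ is attainable with $A=1$, see Appendix B. Hence the slower exponent in the first row of Table 1, and the change of formula at $s=1$ in the second, are costs of not knowing $q$.

## 7 CONCLUSION

Under Assumptions 1 and 2, a fixed number of transductive estimates can be aggregated with the classical exponent exactly when $s\ge d/2$. Below this threshold, Table 1 gives the limits of every black-box rule.

The hard candidates in our proofs are not outputs of KMM, so rules that retrain KMM or exploit its structure are not excluded. The $n^{o(1)}$ factors and the range $1<A<A_0$ remain open. Step 2b searches $n^{O(K)}$ vectors and is not computationally efficient for large $K$.

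## REFERENCES

- A. Abadie, G. Imbens. Bias-corrected matching estimators for average treatment effects. *J. Bus. Econ. Stat.*, 2011.
- P. M. Aronow, P. Lopatto. On rates attainable under random design: A negative answer to a problem of Robins. Preprint, 2026.
- S. Bates, E. Candès, L. Janson, W. Wang. Metropolized knockoff sampling. *JASA*, 2021.
- M.-C. Dinu et al. Addressing parameter choice issues in unsupervised domain adaptation by aggregation. *ICLR*, 2023.
- E. Dobriban, R. Mukherjee, J. Robins, Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. Preprint, 2026.
- A. Goldenshluger, O. Lepski. Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 2011.
- L. Gruber, M. Holzleitner, S. Hochreiter, W. Zellinger. Minimax-optimal aggregation for density ratio estimation. 2026.
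- H. Holzmann, A. Meister. Local polynomial density ratio estimation. arXiv:2609.38412, 2026.
- J. Huang et al. Correcting sample selection bias by unlabeled data. *NIPS*, 2006.
- T. Kanamori, T. Suzuki, M. Sugiyama. Statistical analysis of kernel-based least-squares density-ratio estimation. *Mach. Learn.*, 2012.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- P. Rigollet, A. Tsybakov. Linear and convex aggregation of density estimators. *Math. Methods Statist.*, 2007.
- J. Robins, L. Li, E. Tchetgen Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
- J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.
- Y. Shen, C. Gao, D. Witten, F. Han. Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, 2020.
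- M. Sugiyama et al. Direct importance estimation for covariate shift adaptation. *Ann. Inst. Statist. Math.*, 2008.
- A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.
- Y. Yu, C. Szepesvári. Analysis of kernel mean matching under covariate shift. *ICML*, 2012.

# A PROOF OF THEOREM 1

**Sketch of the proof:**

- We draw $\beta$ and $q$ at random on cubes so small that each contains only a bounded number of observations.
- The rule receives the true weights and a decoy, in unknown order.
- We correlate the decoy with the oscillations of $q$. Swapping truth and decoy then amounts to moving $\beta$ along a polynomial that usually vanishes at all validation points in the cube.
- For $A=1$, a simpler construction makes one candidate better only in cubes without validation points.

Fix an integer $r\ge1$, eventually large in terms of $\varepsilon$. Constants $c,C>0$ may depend on $d,s,r$. Throughout, $n$ is large and $o(1)$ terms are uniform in $K$. Unused columns of $W$ are zero.

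**Lemma 1.** *For $2\le K\le n^{d/(2s+d)}$ and every $A\ge1$, we have $\mathcal R_A\ge cK/n$.*

*Proof.* Let $q=1$ and divide $\mathcal X$ into $\lfloor(K-1)^{1/d}\rfloor^d\asymp K$ cubes. On cube $j$, let $b_j$ be a rescaled copy of a fixed nonzero smooth function with interior support, integral zero and modulus at most one. For uniform signs $\sigma_j$, put $\beta=1+c_1\sqrt{K/n}\sum_j\sigma_jb_j$. Assumption 1 holds for small $c_1$, since $\sqrt{K/n}\,K^{s/d}\le1$. The columns $1$ and $1+b_j$ give $\Delta=0$.

Changing one sign changes the law of the data by at most $Cc_1^2$ in Kullback–Leibler divergence, also conditionally on $Z$. For small $c_1$, every guess of $\sigma_j$ therefore fails with conditional probability at least $1/4$. Guess the sign whose ratio is nearer to $\widehat w$ on cube $j$. A failure contributes at least $c_1^2(K/n)\|b_j\|_n^2$ to the error. Summing over $j$ and averaging over $Z$ proves the claim. $\square$

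If $K/n\ge n^{-2s/d}$, both rates are at most $2K/n$ and we are done. From now on, assume $K/n<n^{-2s/d}$.

## A.1 RANDOM INSTANCES

It suffices to bound the average excess error under a prior on instances. Divide $\mathcal X$ into $J=h^{-d}$ cubes, where $h$ will be chosen so that

$$\lambda:=8nh^d\le Cn^{-1/r}.$$

Identify each cube with $Q=[0,1]^d$. Fix a smooth $\chi:Q\to[0,1]$ with interior support that equals one on $[\frac14,\frac34]^d$.

Each cube carries an independent copy of some latent variables. They determine a function $\tilde q:Q\to[\frac12,2]$ and a polynomial $\theta$ of degree at most $r$. We identify polynomials with their Euclidean coefficient vectors and require $|\theta|\le\log n$. Put

$$\tilde\beta:=1+a\chi\theta,\qquad a:=h^s/\log^2n .$$

For a base law $\mathbb P_0$ specified later, the latent variables of a cube have law

$$C_0^{-1}\exp\Big(\lambda\int_Q(2+\tilde\beta)\tilde q\Big)\,d\mathbb P_0,$$

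where $C_0\ge1$ normalizes. On $\mathcal X$, let $q\propto\tilde q$ and $p\propto\tilde\beta\tilde q$.

**Lemma 2.** *Assumption 1 holds, and there is a deterministic $\bar c=1+o(1)$ with*

$$\mathbb E\|\beta-\bar c\tilde\beta\|_\infty^2\le Ch^{2s}/n. \tag{2}$$

*Proof.* We have $\|\tilde\beta-1\|_{C^s}\le C/\log n$ and $\beta=c_*\tilde\beta$, where $c_*=\int\tilde q/\int\tilde\beta\tilde q=1+o(1)$. This gives Assumption 1. Let $\bar c=\mathbb E\int\tilde q\,/\,\mathbb E\int\tilde\beta\tilde q$. Then

$$c_*-\bar c=\frac{\int(1-\bar c\tilde\beta)\tilde q}{\int\tilde\beta\tilde q}.$$

The numerator is a sum of $J\ge n$ independent centered terms of size at most $Ch^s/J$, and the denominator is at least $1/4$. $\square$

Extend the three samples to infinite i.i.d. sequences. Initial segments of independent Poisson lengths then give processes of weighted points, source validation points and target validation points, with intensities $8n\tilde q$, $8n\tilde q$ and $8n\tilde\beta\tilde q$. The event $\Omega$ that all three lengths are at least $n$ has probability $1-o(1)$.

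A weighted point is *lone* if it is the only point of its process in its cube. Each lone point will receive a random mark $\tau$, whose law depends only on its location and the latent variables. All other $z_i$ receive $\tau=0$. Since $W$ will be built from $Z$, the marks and the latent variables, Assumption 2 holds for every instance.

Let $\mathcal D$ consist of the three processes and the candidate values at the weighted points. On $\Omega$, the input of a rule is obtained from $\mathcal D$ by random ordering and truncation.

Suppose a cube contains a lone point $z$ and $k$ validation points $(x_j,y_j)$, listed in random order. The joint density of these points and the latent variables, the latter relative to $\mathbb P_0$, is

$$\frac{\lambda^{k+1}}{C_0\,k!}\;\tilde q(z)\prod_{j=1}^k\tilde q(x_j)\prod_{j:\,y_j=1}\tilde\beta(x_j). \tag{3}$$

Here the exponential in the prior has cancelled that of the Poisson likelihood. The probability of a lone point together with more than $r$ validation points is at most $C\lambda^{r+2}$.

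For finite measures, write $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. This quantity does not increase under measurable maps. It is subadditive over sums of measures and over products of probability measures. If the laws of $\mathcal D$ given the two values of a uniform sign satisfy $H^2=o(1)$, every guess of that sign fails with probability at least $\frac12-o(1)$.

## A.2 TWO AUXILIARY CONSTRUCTIONS

The decoy is not allowed to depend on the validation points. The next lemma lets its *conditional law* depend on them in a prescribed way, through the shared density $\tilde q$.

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We regard functions of $\mathbf x=(x_1,\dots,x_k)\in(\mathbb T^d)^k$, $k\le r$, as functions of $r$ variables. Their Fourier coefficients are then indexed by $\mathbb I=(\mathbb Z^d)^r$.

**Lemma 3.** *There is $c_r>0$ such that, for every $e:\mathbb I\to[0,\infty)$ with $\|e\|_1\le c_r$, there is a random function $\tilde q:\mathbb T^d\to[\frac12,2]$ with the following property. Let $z\in\mathbb T^d$, and let $F_k(x_1,\dots,x_k)$, $0\le k\le r$, be real, continuous and symmetric with $|\widehat F_k|\le e$. Then there is a random variable $\Xi$ on the same probability space, with $|\Xi|\le\frac12$, such that for $0\le k\le r$,*

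$$\mathbb E\Big[\Xi\,\tilde q(z)\prod_{j\le k}\tilde q(x_j)\Big]=F_k(\mathbf x)M_k(\mathbf x),\qquad M_k(\mathbf x):=\mathbb E\Big[\tilde q(z)\prod_{j\le k}\tilde q(x_j)\Big]. \tag{4}$$

*The variable $\Xi$ depends measurably on $z$ and the $\widehat F_k$.*

*Proof.* Draw $\boldsymbol\nu=(\nu_1,\dots,\nu_r)$ from a distribution $\mu$ on $\mathbb I$, chosen below. Independently, draw uniform phases $\phi_1,\dots,\phi_r$ and a uniform $\omega\in[\frac34,\frac54]$. Set

$$\tilde q(x)=\omega\Big(1+\frac1{4r}\sum_{j=1}^r\cos(\nu_j\cdot x+\phi_j)\Big).$$

Choose polynomials $R_0,\dots,R_r$ with

$$\mathbb E[R_m(\omega)\omega^k]=\mathbf 1\{m=k\},\qquad 0\le m,k\le r. \tag{5}$$

Put $G_m=F_mM_m$ and, with $0/0=0$,

$$\Xi=\frac1{\tilde q(z)}\operatorname{Re}\sum_{m=0}^r\frac{(8r)^m}{m!}R_m(\omega)\exp\big(-i(\phi_1+\dots+\phi_m)\big)\frac{\widehat G_m(\boldsymbol\nu)}{\mu(\boldsymbol\nu)} .$$

We first choose $\mu$ so that $\Xi$ is bounded. The function $\tilde q(z)\prod_{j\le k}\tilde q(x_j)$ is bounded by $2^{r+1}$ and has spectrum in $S(\boldsymbol\nu)=\{0,\pm\nu_1,\dots,\pm\nu_r\}^r$. Hence

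$$|\widehat M_k|\le T\mu:=2^{r+1}\sum_{\boldsymbol\nu}\mu(\boldsymbol\nu)\mathbf 1_{S(\boldsymbol\nu)},$$

where $T$ is a positive operator on $\ell^1(\mathbb I)$ of norm at most $2^{r+1}(2r+1)^r$. It follows that $|\widehat G_k|\le e*T\mu$ and $|\Xi|\le C_r(e*T\mu)(\boldsymbol\nu)/\mu(\boldsymbol\nu)$.

For small $c_r$, the positive operator $U\mu:=2C_r\,e*T\mu$ has norm at most $\frac12$. Take $\mu\propto\sum_{j\ge0}U^j\mathbf 1_{\{0\}}$. Then $U\mu\le\mu$, so $|\Xi|\le\frac12$ and $\widehat G_k$ vanishes wherever $\mu$ does.

It remains to check (4). By (5), only $m=k$ contributes to its left side. Averaging over the phases retains the terms in which the $k$ factors supply $\phi_1,\dots,\phi_k$ once each. The result is the real part of

$$\sum_{\boldsymbol\nu}\widehat G_k(\boldsymbol\nu)\frac1{k!}\sum_{\pi}\exp\Big(i\sum_{j\le k}\nu_{\pi(j)}\cdot x_j\Big),$$

where $\pi$ ranges over permutations of $\{1,\dots,k\}$. This equals $G_k(\mathbf x)$, because $G_k$ is real and symmetric. $\square$

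Next we need a polynomial that equals one at $z$ and usually vanishes at the validation points.

**Lemma 4.** *Let $\Lambda\ge0$ be an integer. For $k\le r$, $z\in Q$ and $\mathbf x\in(\mathbb T^d)^k$, there is a polynomial $\ell=\ell_{z,\mathbf x}$ of degree at most $r$, symmetric and continuous in $\mathbf x$, such that:*

1. *For $\mathbf x\in Q^k$, we have $\ell(z)=1$ and $\ell(x_j)=\gamma$ for all $j$, where $\gamma=\gamma(z,\mathbf x)\in[0,1]$ satisfies $\int_{Q^k}\gamma\,d\mathbf x\le C(\Lambda+1)^r2^{-d\Lambda}$.*
2. *Each coefficient of $\ell$, as a function of $\mathbf x$, has Fourier coefficients bounded in modulus by a sequence $e_0$ that is independent of $z$ and $k$, with $\|e_0\|_1\le C(\Lambda+1)^r2^\Lambda$.*

*Proof.* Let $\zeta:\mathbb R^d\to[0,1]$ be smooth, equal to one on $[-1,1]^d$ and supported in $[-2,2]^d$. For $l\ge0$, put

$$\zeta_l(x)=\zeta(2^lx)-\zeta(2^{l+1}x),\qquad \eta_l(x)=\zeta_l(x)\,x/|x|^2,$$

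and extend both periodically. The $\zeta_l$ are nonnegative, sum to one on $[-1,1]^d\setminus\{0\}$, and satisfy $\int\zeta_l\le C2^{-dl}$. With sums over $l_1+\dots+l_k\le\Lambda$, define

$$\gamma=1-\sum\prod_{j\le k}\zeta_{l_j}(x_j-z),$$

$$\ell(\xi)=\gamma+\sum\prod_{j\le k}\Big(\zeta_{l_j}(x_j-z)-(\xi-z)\cdot\eta_{l_j}(x_j-z)\Big).$$

For $k=0$, this means $\gamma=0$ and $\ell=1$. Clearly $\ell(z)=1$, and the $j$-th factor vanishes at $\xi=x_j$. Also, $\int\gamma\le C\sum_{m>\Lambda}(m+1)^r2^{-dm}$. This proves the first claim.

For a fixed smooth $\Phi$ supported in $[-2,2]^d$, the absolute Fourier coefficients of the periodized $\Phi(2^l\cdot)$ sum to a constant times $\sum_\nu2^{-dl}|\widehat\Phi(2^{-l}\nu)|\le C$. This sum is thus at most $C$ for $\zeta_l$, and at most $C2^l$ for each component of $\eta_l$. Translation by $z$ changes only phases, and monomials in $z$ are bounded by one. Expanding the at most $(\Lambda+1)^r$ products proves the second claim. $\square$

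## A.3 THE BOUND FOR ARBITRARY $A$

**Parameters.** Let $\varrho=(Kn^{2s/d-1})^{1/(d+2t)}<1$, so that $n^{-2s/d}\varrho^{2t}\ge\psi_{\rm ap}/2$.

- If $s\le1$, take $h\asymp\varrho\,n^{-(1+1/r)/d}$ and $\Lambda=0$.
- If $s>1$, take $h\asymp n^{-(1+1/r)/d}$ and $2^{-\Lambda}\asymp\varrho$.

Put $u=2^{-\Lambda}/\log^{r+2}n$ and $\delta=au$. In both cases $\lambda\le Cn^{-1/r}$ and $4^\Lambda\le Cn^{2/3}$, and

$$\frac nK\lambda h^{2s}2^{-(d+2)\Lambda}\le C,\qquad \delta^2\ge\frac{c\,\psi_{\rm ap}\,n^{-2s/(rd)}}{\log^{2r+8}n},\qquad \frac{h^{2s}}n=o(\delta^2). \tag{6}$$

**Prior and marks.** For $z\in Q$, $|\theta|\le\log n$ and $\tau=\pm1$, consider

$$F_k(\mathbf x)=\exp\big(-\tfrac12\tau u\langle\theta,\ell_{z,\mathbf x}\rangle\big)-1 .$$

By Lemma 4, all these functions satisfy $|\widehat F_k|\le e:=\sum_{j\ge1}(Cu\log n\;e_0)^{*j}/j!$, and $\|e\|_1\le C/\log n$. Lemma 3 therefore provides a single random function $\tilde q$ and variables $\Xi_{z,\theta,\tau}$.

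Under $\mathbb P_0$, draw $\tilde q$ in this way. Independently, draw a standard Gaussian $\theta$ conditioned on $|\theta|\le\log n$. A lone point $z$ receives each mark $\tau=\pm1$ with probability $\frac14(1+\Xi_{z,\theta,\tau})\in[\frac18,\frac38]$, and the mark $0$ otherwise.

**Candidates.** Split the cubes into $\lfloor K/2\rfloor$ groups of nearly equal size. Group $m$ has an independent uniform sign $\sigma_m$ and two columns, which vanish outside the group. At a point $z$ of the group, their entries are

$$\bar c\,\tilde\beta(z)\qquad\text{and}\qquad\bar c\big(\tilde\beta(z)+\tau\delta\chi(z)\big),$$

in this order if $\sigma_m=1$ and in reverse order otherwise. The span contains $\bar c\tilde\beta$, so $\mathbb E\Delta^2=o(\delta^2)$ by (2) and (6).

**The order cannot be detected.** Consider one cube of group $m$. Its data depend on $\sigma_m$ only if it contains a lone point with $\tau\ne0$. Suppose it also contains $k\le r$ validation points. By (3) and (4), the density of $(z,\mathbf x,\mathbf y,\theta,\tau)$ is a bounded constant times

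$$\lambda^{k+1}M_k(\mathbf x)\;\exp\Big(-\tfrac12|\theta|^2-\tfrac12\tau u\langle\theta,\ell\rangle\Big)\;\mathbf 1\{|\theta|\le\log n\}\prod_{j:\,y_j=1}\tilde\beta(x_j). \tag{7}$$

The involution

$$(\theta,\tau)\mapsto(\theta+\tau u\ell,\,-\tau)$$

preserves the reference measure and the exponential in (7). Since $\ell(z)=1$, it swaps the two candidate entries. It thus suffices to compare (7) with its image under this map.

Each $\tilde\beta(x_j)$ changes by at most $\delta\gamma$. Since $u|\ell|\le1$, the indicator changes only where $|\theta|>\log n-1$, a set of mass at most $C\lambda n^{-2}$. Adding the configurations with $k>r$ and using Lemma 4, the two laws of the data in the cube satisfy

$$H^2\le C\lambda\left(\lambda\delta^2(\Lambda+1)^r2^{-d\Lambda}+n^{-2}+\lambda^{r+1}\right).$$

A group has at most $CJ/K$ independent cubes, and $J\lambda=8n$. By (6), the definition of $\delta$, and $n\lambda^{r+1}\le Cn^{-1/r}$, the total is $o(1)$. The data in other groups are independent of this group and of $\sigma_m$. Hence every guess of $\sigma_m$ fails with probability at least $\frac12-o(1)$.

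**From guessing to error.** Let $S_m$ count the $i\le n$ in group $m$ with $\tau_i\ne0$ and $\chi(z_i)=1$. Condition on the latent variables. If all points were marked independently by the rule for lone points, this count would be binomial with mean at least $cn/K\to\infty$. On $\Omega$, the expected number of these points that are not lone is at most $C\lambda n/K$. Thus $S_m\ge c'n/K$ with probability $1-o(1)$.

Given a rule, guess $\sigma_m$ by choosing the column nearer to $\widehat w$ on group $m$. A failure contributes at least $\bar c^2\delta^2S_m/(4n)$ to $\|\widehat w-\bar c\tilde\beta\|_n^2$. Summing over groups gives $\mathbb E\|\widehat w-\bar c\tilde\beta\|_n^2\ge c\delta^2$. By (2) and (6), we obtain $\mathcal R_A\ge c''\delta^2$ for large $n$. Taking $r>2s/(d\varepsilon)$ proves the first bound. $\square$

## A.4 THE BOUND FOR $A=1$

Take $h\asymp n^{-(1+1/r)/d}$. Under $\mathbb P_0$, let $\theta=\pm1$ be a uniform constant, and let $\tilde q=\omega$ be an independent constant, uniform on $[\frac34,\frac54]$. With $R_0$ from (5), set $\Xi=c_0R_0(\omega)/\omega$, where $c_0>0$ is so small that $|\Xi|\le1$.

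Draw a single uniform sign $\sigma$. A lone point receives the mark $\tau=\pm1$ with probability $\frac12(1+\sigma\tau\theta\,\Xi)$. The two columns are

$$w_i^\pm=\bar c\big(1\pm c_0a\chi(z_i)\tau_i\big).$$

For a cube with a lone point and $k\le r$ validation points, integrating $\omega$ out of (3) gives the factor

$$\mathbb E\big[\omega^{k+1}(1+\sigma\tau\theta\,\Xi)\big]=\mathbb E[\omega^{k+1}]+c_0\sigma\tau\theta\,\mathbf 1\{k=0\}. \tag{8}$$

For $k\ge1$, this does not involve $\sigma$. For $k=0$, the dependence on $\sigma$ disappears after summing over the unobserved $\theta$. The laws of $\mathcal D$ given $\sigma=\pm1$ therefore satisfy $H^2\le CJ\lambda^{r+2}=o(1)$.

Call a lone point *isolated* if $k=0$. At such a point, (8) and $\mathbb E\omega=1$ show that $w_i^\sigma$ is the conditional mean of $\bar c\tilde\beta(z_i)$ given $(\mathcal D,\sigma)$. The other points form an expected fraction $o(1)$ of $Z$, and $|w^\sigma-\bar c\tilde\beta|\le Ca$ everywhere. Consequently,

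$$\mathbb E\|\widehat w-\bar c\tilde\beta\|_n^2-\mathbb E\|w^\sigma-\bar c\tilde\beta\|_n^2\ \ge\ \frac1n\,\mathbb E\Big[\mathbf 1_\Omega\sum_{i\le n\text{ isolated}}(\widehat w_i-w_i^\sigma)^2\Big]-o(a^2).$$

With probability $1-o(1)$, at least $cn$ of the isolated points have $\chi=1$. The columns differ by $2\bar cc_0a$ there. The guessing argument of Section A.3 thus bounds the right side below by $ca^2$.

The root mean square error of $w^\sigma$ is at most $Ca$, so that of $\widehat w$ exceeds it by at least $c'a$. By (2), replacing $\bar c\tilde\beta$ by $\beta$ changes each by $o(a)$. Since $\Delta\le\|w^\sigma-\beta\|_n$, we conclude that

$$\mathcal R_1\ge c''a^2\asymp n^{-2s/d-2s/(rd)}/\log^4n .$$

Taking $r>2s/(d\varepsilon)$ completes the proof of Theorem 1. $\square$

# B PROOF OF THEOREM 2

Here $h$ and $u$ are as in Algorithm 1, and constants depend on $d,s,L$. We may assume $s\le d/2$, since $C^s$ embeds in $C^{d/2}$ for larger $s$ and both rates are then of order $K/n$.

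We analyze the algorithm as if the Poisson numbers of points were always available. All outputs have bounded $\|\cdot\|_n$ norm, so this changes the risk by at most $Ce^{-cn}$. The parts are then independent Poisson processes with intensity $\frac n{D+1}\cdot\frac{p+q}2$, where $\frac3{16}\le\frac{p+q}2\le6$. Given the locations, the labels are independent with mean

$$f:=g^{-1}(\beta)=\frac{\beta-1}{\beta+1}\in[-\tfrac13,\tfrac13],\qquad\|f\|_{C^s}\le C .$$

Let $B$ be the largest number of $z_i$ in a cube. Chernoff's bound gives $\mathbb EB\le C\log^3n$ and $\mathbb P(B>C\log^3n)\le1/n$. Below, we condition on $(Z,W)$ and average at the end.

**Lemma 5.** *Let $\bar P=\mathbb E\widehat P_1$. For $x,x'$ in the same cube,*

$$|(\bar P-f)(x)|\le Ch^s,\qquad|(\bar P-f)(x)-(\bar P-f)(x')|\le Ch^s\big(|x-x'|/h\big)^t .$$

*Proof.* Let $P$ be the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$ at the center of the cube. Then $P-f$ satisfies both bounds. Since $\bar P-P$ has bounded degree, it suffices to show that $|\bar P-P|\le Ch^s$ on the cube.

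By the Chernoff and Hoeffding inequalities, outside an event of probability $Ce^{-c\log^2n}$, the cube contains at least $c\log^2n$ points of part $1$, and the normalized Gram matrix of the rescaled monomials is at least $cI$. Given such locations, the least squares polynomial is bounded by $C$, and its mean is within $Ch^s$ of $P$. By Hoeffding's inequality, it deviates from this mean by more than $1/10$ with probability at most $Ce^{-c\log^2n}$. Otherwise it is not replaced by zero. The exceptional events change the expectation by $o(h^s)$. $\square$

**Step 2a.** We have $|Y_i|\le3$ and $g(v)=1+2\sum_{j\ge1}v^j$. Independence of the parts and Lemma 5 give

$$\mathbb EY_i=g(\bar P(z_i))+O(2^{-D})=\beta(z_i)+O(h^s).$$

Pseudo-labels in different cubes are independent, so the covariance matrix of $Y$ has operator norm at most $9B$. Hence

$$\mathbb E\|\Pi(Y-\beta)\|_n^2\le Ch^{2s}+9KB/n .$$

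Since $h^{2s}\le Cn^{-2s/d}\log^3n$, the first bound follows from (1).

**Step 2b.** A vector in $\mathcal V$ is determined by the position of $\boldsymbol\alpha$ relative to at most $2n^2$ hyperplanes in $\mathbb R^K$. Thus $\log|\mathcal V|\le CK\log n$. Moreover, some $w^*\in\mathcal V$ has $\|w^*-\beta\|_n\le\Delta+1/n$.

Fix $u$. Let $I_i$ indicate that $z_i$ is matched, and let $\pi_i=\mathbb EI_i$. The density bounds give $\max_i\pi_i\le32\min_i\pi_i$ and $\min_i\pi_i\ge cu^d$. By Lemma 5,

$$\big|\mathbb E[Y_i^u-f(z_i)\mid I_i=1]\big|\le b:=Ch^su^t .$$

For $w\in\mathcal V$, put $v_i=g^{-1}(w_i)-f(z_i)$ and

$$S(w)=\sum_iI_i\big[v_i^2-2v_i(Y^u_i-f(z_i))\big],\qquad N(w)=\sum_i\pi_iv_i^2 .$$

Then $\widehat w^u$ minimizes $S$, and $|\mathbb ES-N|\le N/4+4b^2\sum_i\pi_i$.

The contributions of different cubes to $S$ are independent, are bounded by $CB$, and have total variance at most $CBN$. Bernstein's inequality and a union bound give, with probability at least $1-1/n$, for all $w$ and $u$,

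$$|S(w)-N(w)|\le\tfrac12N(w)+\eta,\qquad\eta:=4b^2\sum_i\pi_i+CBK\log n .$$

It follows that $N(\widehat w^u)\le3N(w^*)+4\eta$. Divide by $n\min_i\pi_i$, and use that $g$ is bi-Lipschitz on $[-\frac13,\frac13]$. If $B\le C\log^3n$, then for large $n$ and an absolute constant $A_1$,

$$\|\widehat w^u-\beta\|_n\le E(u)+V(u),\qquad E(u):=A_1\Delta+Ch^su^t .$$

Since $E$ increases and $V$ decreases, $\Gamma(u)\le2E(u)$. The definitions of $\Gamma$ and $\widehat u$ give, for every $u$,

$$\|\widehat w^{\widehat u}-\widehat w^u\|_n\le(\Gamma+2V)(\widehat u)+(\Gamma+2V)(u)\le4E(u)+4V(u).$$

Thus $\|Y-\beta\|_n\le5(E(u)+V(u))$. Choose $u\asymp\min\{1,(Kn^{2s/d-1})^{1/(d+2t)}\}$. By (1),

$$\|\widehat w-\beta\|_n^2\le(1+75A_1^2)\Delta^2+C\psi_{\rm ap}\log^5n .$$

The exceptional events contribute at most $C/n$ to the expectation. This proves Theorem 2 with $A_0=1+75A_1^2$. $\square$

**Proof of Remark 2.** Let $\mathsf K$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree below $s$, on cubes of side $h\asymp(K\log n/n^2)^{1/(2s+d)}$. Set $Y_i=\frac1n\sum_m\mathsf K(z_i,x_m)/q(x_m)$. Then $\mathbb EY_i=\beta(z_i)+O(h^s)$, and for every Euclidean unit vector $v$,

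$$\operatorname{Var}(v^\top Y)\le\frac8n\int\Big(\sum_iv_i\mathsf K(z_i,x)\Big)^2dx\le\frac{CB}{nh^d}.$$

For these cubes, $\mathbb EB\le C(nh^d+\log n)$. By (1), the remainder is at most $C\{h^{2s}+K/n+K\log n/(n^2h^d)\}$, which is the stated bound. $\square$
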